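\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bV}{\mathbf V}
\newcommand{\bY}{\mathbf Y}\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}
\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}
\newcommand{\Gam}{\boldsymbol\Gamma}\newcommand{\Lam}{\boldsymbol\Lambda}
\newcommand{\bpi}{\boldsymbol\pi}\newcommand{\opi}{\overline{\boldsymbol\pi}}
\newcommand{\bpsi}{\boldsymbol\psi^+}\newcommand{\bxi}{\boldsymbol\xi}
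\newcommand{\bet}{\boldsymbol\eta}\newcommand{\oS}{\overline S}
\newcommand{\oD}{\overline{\mathbf D}}\newcommand{\E}{\mathbb E}

\begin{document}

\title{Queue and server content distribution of the $BMAP/G_n^{(a,b)}/1$ queue with arbitrary finite-mean service times: a root-free solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch-service queues with correlated input arise wherever bursty traffic is processed in groups. We study the infinite-buffer queue with batch Markovian arrivals, the $(a,b)$ rule and batch-size-dependent service. Pradhan and Gupta obtained its joint distribution of queue and server content through characteristic roots, assuming rational service transforms, simple eigenvalues and distinct roots in the unit disk. We assume only an irreducible phase process, finite means and traffic intensity below one. We express every joint probability through explicit series in the input data and one finite linear system, with no roots and no nonlinear matrix equation. The rank of the system is found exactly, which gives a necessary and sufficient condition for uniqueness of the stationary distribution. The same construction yields the Laplace transform of the time-dependent joint distribution at every traffic intensity. Finally, for aperiodic arrival counts and light-tailed arrival groups, we obtain the asymptotic form of the joint probabilities under regularity conditions that make one long service the cause of a long queue. These conditions admit Weibull service times of every shape below one.
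\end{abstract}

\section{Introduction}

Traffic offered to a communication link or a processor tends to come in bursts, and successive gaps between bursts are dependent. The batch Markovian arrival process (BMAP), see Lucantoni \cite{luc}, reproduces both features with finitely many phases. Many servers fed by such traffic work on several customers at once, for a time that depends on how many they have taken. In these systems the queue length has to be studied jointly with the server content.

Neuts \cite{neuts67} analyzed the $(a,b)$ rule with Poisson input and size-dependent service. For Markovian input, Banerjee et al.\ \cite{ban} treated a finite buffer, and Claeys et al.\ \cite{cla} derived generating functions in discrete time. The work closest to ours is that of Pradhan and Gupta \cite{pg} on the $BMAP/G_n^{(a,b)}/1$ queue. They derived the bivariate vector generating function (VGF) at departure epochs, inverted it by partial fractions, and related the result to arbitrary epochs. Their derivation takes the eigenvalues of the arrival generating matrix to be simple. Their inversion needs rational service transforms, and it is carried out for distinct characteristic roots in the unit disk. Deterministic service is therefore only approximated, and heavy-tailed service is excluded. Gupta et al.\ \cite{gup} applied the roots method to a discrete-time counterpart. More recently, Verma and Pradhan \cite{ver} added vacations and optional service, and Takine \cite{tak} studied unlimited batch capacity with Poisson input.

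The general theory of $M/G/1$-type chains does cover non-rational transforms, but it describes the solution implicitly. One must first solve a nonlinear matrix equation, or find the zeros of a transcendental determinant with their multiplicities; see Neuts \cite{neuts89} and Gail et al.\ \cite{gail96,gail97}. A nonlinear matrix equation also underlies the transient analysis of the $BMAP/G/1$ queue by Lucantoni et al.\ \cite{lcw}. Explicit root-free series are known for the scalar bulk-service queue with size-independent service, see Janssen and van Leeuwaarden \cite{jvl}. They rest on a scalar factorization that does not carry over directly to matrices.

For long queues, Kimura et al.\ \cite{kim10,kim13} give light-tailed and subexponential asymptotics of such chains under conditions on the transition blocks. Masuyama \cite{mas} gives tail formulas in terms of the service distribution for the $BMAP/GI/1$ and $MAP/GI^{(a,b)}/1$ queues. For heavy-tailed service these require insensitivity of the integrated tail to shifts of order $\sqrt t$, which excludes Weibull shapes $\alpha\ge1/2$. That range was treated for Poisson and renewal input by Asmussen et al.\ \cite{aks} and by Foss and Korshunov \cite{fk}.

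We have not found an explicit solution of the present model for general service times, and our aim is to provide one. Throughout, the phase process is irreducible, and the arrival rate and mean service times are finite. The contributions are as follows.
\begin{itemize}
\item[($i$)] For traffic intensity $\rho<1$, the joint distributions at departure and arbitrary epochs are given by explicit series and one finite linear system (Theorems \ref{t:unknown}--\ref{t:arb}). None of the three assumptions of \cite{pg} is needed. The remaining service time is included, and the waiting time transform follows.
\item[($ii$)] The rank of that system and the number of extreme stationary distributions are determined. In particular, $\rho<1$ does not imply uniqueness.
\item[($iii$)] For every $\rho$, the Laplace transform of the time-dependent joint distribution, started at a departure, is obtained in the same form (Theorem \ref{t:time}).
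\item[($iv$)] For $\rho<1$, aperiodic arrival counts and light-tailed groups, the joint probabilities are evaluated asymptotically under conditions (H1)--(H3) on the service tails (Theorem \ref{t:tail}). No square-root insensitivity is required, and all Weibull shapes $0<\alpha<1$ are evaluated explicitly.
\end{itemize}
Two of our tools are borrowed. Writing a chain with a boundary through the Green function of an unrestricted walk is Keilson's compensation method \cite{kei}. A related link between first-passage matrices and the Laurent coefficients of an inverse matrix function appears in Bini et al.\ \cite{blm}. The division lemma in Section \ref{s:tail} is a variant of the method of Chover et al.\ \cite{cnw}.

Section \ref{s:model} describes the model, and Section \ref{s:gov} gives its governing equations. Sections \ref{s:dep}, \ref{s:arb} and \ref{s:time} treat departure epochs, arbitrary epochs and finite times. Waiting times are discussed in Section \ref{s:wait} and long queues in Section \ref{s:tail}. Examples and a conclusion end the paper.

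\section{Model description and preliminaries}\label{s:model}

\begin{itemize}
\item \textbf{Arrival process:} The BMAP has $m\times m$ rate matrices $\bD_k$, $k\ge0$, where $\bD_k$ governs transitions that bring a group of $k$ customers. Let $\bD(z)=\sum_k\bD_kz^k$. The generator $\bD=\bD(1)$ is irreducible, with stationary vector $\opi$. With $\be$ a column of ones, the arrival rate $\lambda=\opi\sum_kk\bD_k\be$ is positive and finite. We write $N(t)$ for the number of arrivals in $(0,t]$ and $J(t)$ for the phase. The matrices $\bP(n,t)$ with entries $\Pr\{N(t)=n,J(t)=j\mid J(0)=i\}$ satisfy $\sum_n\bP(n,t)z^n=e^{\bD(z)t}$. They are zero for $n<0$.

\item \textbf{Service discipline:} Integers $1\le a\le b$ are fixed. A free server that finds $\ell\ge a$ waiting customers takes the first $\ell\wedge b=\min(\ell,b)$ of them. Otherwise it waits until at least $a$ are present. A batch is \emph{full} if its size is $b$, and \emph{partial} otherwise.

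\item \textbf{Service process:} A batch of size $r$ takes a time $T_r>0$ with distribution function $S_r$, tail $\oS_r=1-S_r$ and mean $s_r<\infty$. Given $r$, this time is independent of the past and of the arrival process. No density is assumed.

\item The traffic intensity is $\rho=\lambda s_b/b$. Except in Section \ref{s:time}, we assume $\rho<1$.
\end{itemize}
For $a\le r\le b$ define
\[
\bA^{(r)}_n=\int\bP(n,t)\,dS_r(t),\qquad
\bB^{(r)}_n=\int_0^\infty\bP(n,t)\oS_r(t)\,dt,\qquad
\bY_n=\int_0^\infty\bP(n,t)\,dt .
\]
Let $\bA^{(r)}(z)$ and $\bB^{(r)}(z)$ be the generating functions of the first two sequences. Integration of the forward equation for $\bP(n,t)$ gives
\begin{equation}\label{e:AB}
\bA^{(r)}(z)=\bI+\bB^{(r)}(z)\bD(z),\qquad \sum_{k=0}^n\bY_k\bD_{n-k}=-\delta_{n0}\bI .
\end{equation}
Put $\oD_n=\sum_{k>n}\bD_k$, with generating function $\oD(z)$, so that $\bD(z)\be=(z-1)\oD(z)\be$. Since $\opi\,\oD(1)\be=\lambda$, there is a column vector $\mathbf f\ge\mathbf 0$ with
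\begin{equation}\label{e:poisson}
\oD(1)\be+\bD\mathbf f=\lambda\be .
\end{equation}

We also need the period of the arrival counts. Positivity of an entry of $\bP(n,t)$ does not depend on $t>0$. Let
\[
d_0=\gcd\{n\ge1:[\bP(n,1)]_{11}>0\},\qquad d=\gcd(b,d_0).
\]
The counts are called \emph{aperiodic} if $d_0=1$. All paths of the BMAP from phase $1$ to phase $j$ bring the same number of customers modulo $d$, because they can be closed by a common return path. Call this residue $h(j)$. Define
\begin{equation}\label{e:nu}
\mathcal X=\{h(j)-r \bmod d:\ 1\le j\le m,\ a\le r<b\},\qquad \nu=\max\{1,\ d-|\mathcal X|\}.
\end{equation}

\section{Governing equations of the system}\label{s:gov}

We observe the queue length, also called the level, and the phase just after departures. Suppose a departure leaves $i$ customers. The number $\ell\ge a$ present when the next batch is formed, together with the phase at that moment, has probability matrix
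\begin{equation}\label{e:C}
\bC_{i\ell}=\sum_{k=i}^{a-1}\bY_{k-i}\bD_{\ell-k}\quad(i<a),\qquad \bC_{i\ell}=\delta_{i\ell}\bI\quad(i\ge a).
\end{equation}
The observed states therefore form a Markov chain, the \emph{departure chain}, with transition blocks
\begin{equation}\label{e:Q}
\bQ_{in}=\sum_{\ell\ge a}\bC_{i\ell}\,\bA^{(\ell\wedge b)}_{n-(\ell-b)^+},\qquad i,n\ge0 .
\end{equation}
A stationary distribution is a family of nonnegative row vectors $\bpsi(n)$ with
\begin{equation}\label{e:stat}
\bpsi(n)=\sum_{i\ge0}\bpsi(i)\bQ_{in},\qquad \sum_{n\ge0}\bpsi(n)\be=1 .
\end{equation}
The $mb$ states of level less than $b$ form the \emph{boundary} $\mathcal B$. Two lemmas describe the solutions of \eqref{e:stat}.

\begin{lemma}\label{l:return}
From every state, the next visit of the departure chain to $\mathcal B$ occurs after a finite mean number of steps. Hence every recurrent class meets $\mathcal B$ and is positive recurrent, and the chain enters a recurrent class almost surely.
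\end{lemma}

\begin{proof}
Give the state $(n,j)$ the value $n+f_j$. At levels $n\ge b$, the column vector of mean one-step changes of this value is
\[
\bB^{(b)}(1)\big(\oD(1)\be+\bD\mathbf f\big)-b\be=-b(1-\rho)\be
\]
by \eqref{e:AB} and \eqref{e:poisson}. From a state of $\mathcal B$ the next value has finite mean, since $\sum_k k\bD_k$ and all $s_r$ are finite. Foster's criterion gives the first assertion. The others follow because $\mathcal B$ is finite.
\end{proof}

\begin{lemma}\label{l:classes}
The departure chain has exactly $\nu$ recurrent classes. If $d=1$, every state of $\mathcal B$ is recurrent.
\end{lemma}

\begin{proof}
Call $h(j)-n \bmod d$ the \emph{colour} of the system when the queue length is $n$ and the phase is $j$. Transitions of the BMAP preserve the colour, and so does the removal of a full batch. The removal of a partial batch of size $r$ in phase $j$ changes it from $h(j)-r$ to $h(j)$. We first prove:

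\smallskip
$(*)$ \emph{If the colour is $c$ just after a service starts, then every state $(n,j)\in\mathcal B$ of colour $c$ can be reached at a later departure.}
\smallskip

Let the service start in phase $i$ with $k$ customers left waiting. Then $n-k\equiv h(j)-h(i) \pmod d$. The counts on closed paths at phase $1$ include all large multiples of $d_0$, and modulo $b$ these cover all multiples of $d$. Thus some path from $i$ to $j$ through phase $1$ brings $n'$ customers, with $k+n'\equiv n\pmod b$. With positive probability the BMAP follows this path during the service, and then makes no transition while full batches reduce the queue to $n$. This proves $(*)$.

A colour outside $\mathcal X$ never changes. It occurs in $\mathcal B$ because $d\le b$. By $(*)$ and Lemma \ref{l:return}, it carries exactly one recurrent class.

Let $\mathcal H=\{h(1),\dots,h(m)\}$. Since $d$ divides $b$, we have $c\in\mathcal X$ exactly when one of $c-1,\dots,c-(b-a)$ lies in $\mathcal H$. In that case $(*)$ shows that a later service can start with the colour equal to the first member of $\mathcal H$ in the sequence $c-1,c-2,\dots$. Repeating this move runs through $\mathcal H$ in cyclic order until a colour outside $\mathcal X$ is met.

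If $\mathcal X$ contains all residues, the colour $h(1)=0$ is reached in this way. The state $(0,1)$ is then accessible from every state, so there is one recurrent class. Suppose instead that some $c_0\notin\mathcal X$. Then the first member of $\mathcal H$ among $c_0,c_0+1,\dots$ also lies outside $\mathcal X$. Every state therefore leads to a colour outside $\mathcal X$, and there are $d-|\mathcal X|$ recurrent classes.

For $d=1$, $(*)$ makes all of $\mathcal B$ accessible from every state, which gives the last assertion.
\end{proof}

\section{Distribution of queue length and number with the departing batch}\label{s:dep}

Let $\bpi^+(n,r)$ be the stationary probability vector of the event that a departing batch has size $r$ and leaves $n$ customers waiting. Its components are indexed by the phase. We derive its VGF, determine the boundary vectors, and then obtain all the remaining vectors.

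\subsection{Bivariate VGF at departure epoch}

Given a stationary distribution, put
\begin{equation}\label{e:gv}
\bg(k)=\sum_{i=0}^k\bpsi(i)\bY_{k-i}\quad(0\le k<a),\qquad
\bv(\ell)=\bpsi(\ell)+\sum_{k=0}^{a-1}\bg(k)\bD_{\ell-k}\quad(\ell\ge a).
\end{equation}
The vector $\bg(k)$ is the mean idle time spent with $k$ waiting customers between two departures. The vectors $\bv(\ell)=\sum_i\bpsi(i)\bC_{i\ell}$ give the distribution of the state in which a batch is formed. Let $\bV(z)=\sum_{k\ge0}\bv(b+k)z^k$. A batch has size $r$ with probability $\phi_r$, where
\[
\phi_r=\bv(r)\be\quad(a\le r<b),\qquad \phi_b=\bV(1)\be=1-\sum_{r=a}^{b-1}\phi_r .
\]
Adding the arrivals during one service gives the bivariate VGF
\begin{equation}\label{e:vgf}
\sum_{n\ge0}\sum_{r=a}^b\bpi^+(n,r)z^ny^r=\sum_{r=a}^{b-1}\bv(r)\bA^{(r)}(z)y^r+\bV(z)\bA^{(b)}(z)y^b .
\end{equation}
Together with \eqref{e:VF} below, this is the counterpart of the VGF in \cite{pg}. No diagonalization is involved.

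\begin{lemma}\label{l:vgf}
For $|z|\le1$,
\begin{equation}\label{e:VF}
\bV(z)\bF(z)=\bR(z),
\end{equation}
where
\begin{align*}
\bF(z)&=z^b\bI-\bA^{(b)}(z)=(z^b-1)\bI-\bB^{(b)}(z)\bD(z),\\
\bR(z)&=\sum_{k=0}^{a-1}\bg(k)z^k\bD(z)+\sum_{r=a}^{b-1}\bv(r)\big[\bB^{(r)}(z)\bD(z)-(z^r-1)\bI\big].
\end{align*}
Moreover,
\begin{equation}\label{e:norm}
\lambda\sum_{k=0}^{a-1}\bg(k)\be+\sum_{r=a}^{b-1}\big[b-r+\lambda(s_r-s_b)\big]\bv(r)\be=b(1-\rho).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:AB}, $\sum_{k\le n}\bg(k)\bD_{n-k}=-\bpsi(n)$ for $n<a$. With \eqref{e:gv}, this gives
\[
\sum_{r=a}^{b-1}\bv(r)z^r+z^b\bV(z)=\sum_{n\ge0}\bpsi(n)z^n+\sum_{k=0}^{a-1}\bg(k)z^k\bD(z).
\]
The first sum on the right is \eqref{e:vgf} at $y=1$, and \eqref{e:VF} follows. Now multiply \eqref{e:VF} on the right by $(z-1)^{-1}\be+\mathbf f$ and let $z\uparrow1$. By \eqref{e:poisson} and $\bB^{(r)}(1)\be=s_r\be$,
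\[
\phi_b(b-\lambda s_b)=\lambda\sum_{k=0}^{a-1}\bg(k)\be+\sum_{r=a}^{b-1}\phi_r(\lambda s_r-r).
\]
Eliminating $\phi_b$ gives \eqref{e:norm}.
\end{proof}

By \eqref{e:gv}, equation \eqref{e:norm} is a linear equation in $\bpsi(0),\dots,\bpsi(b-1)$ alone.

\subsection{Determination of the unknown vectors}

Let $S_b^{*k}$ be the $k$-fold convolution of $S_b$, with $S_b^{*0}$ the unit mass at zero. For every integer $n$, negative values included, define
\begin{equation}\label{e:Gamma}
\Gam_n=\sum_{k\ge0}\int\bP(n+kb,t)\,dS_b^{*k}(t),\qquad
\Gam^{(r)}_n=\sum_{k\ge0}\int\bP(n+kb,t)\,d(S_r*S_b^{*k})(t).
\end{equation}
For $i,n\ge0$ define
\begin{equation}\label{e:K}
\bK_{in}=\sum_{\ell\ge a}\bC_{i\ell}\,\Gam^{(\ell\wedge b)}_{n-(\ell-b)^+}-\Gam_{n-i}.
\end{equation}
For $a\le i<b$ this is simply $\Gam^{(i)}_n-\Gam_{n-i}$. Let $\bK=[\bK_{in}]_{0\le i,n<b}$, a square matrix of order $mb$. These matrices depend only on the input data.

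\begin{lemma}\label{l:green}
The series \eqref{e:Gamma} converge and are bounded in $n$. Furthermore,
\begin{equation}\label{e:KQ}
\bK_{in}=\sum_{j\ge0}\bQ_{ij}\Gam_{n-j}-\Gam_{n-i}\quad(i\ge0),\qquad \bK_{in}=-\delta_{in}\bI\quad(i\ge b).
\end{equation}
Let $\widehat\bQ$ be the transition matrix of the departure chain watched only in $\mathcal B$, and let $\Gam=[\Gam_{n-i}]_{0\le i,n<b}$. Then $\Gam$ is nonsingular, and
\begin{equation}\label{e:factor}
\bK=(\widehat\bQ-\bI)\,\Gam .
\end{equation}
\end{lemma}

\begin{proof}
Consider the \emph{free walk} on $\mathbb Z\times\{1,\dots,m\}$, which moves from level $i$ to level $n$ with block $\bA^{(b)}_{n-i+b}$. Its displacement in $k$ steps is the number of arrivals in $k$ consecutive full services, less $kb$. Hence $[\Gam_n]_{ij}$ is its mean number of visits to $(n,j)$ when started at $(0,i)$.

By the strong law, the displacement divided by $k$ tends to $\lambda s_b-b<0$. Every state is therefore transient, and $[\Gam_n]_{ij}\le[\Gam_0]_{jj}<\infty$. The semigroup property of $\bP$ gives $\Gam^{(r)}_n=\sum_j\bA^{(r)}_j\Gam_{n-j}$. This proves that $\Gam_n^{(r)}$ is bounded and, with \eqref{e:Q}, gives the first identity in \eqref{e:KQ}. The second follows from $\Gam_n=\delta_{n0}\bI+\Gam^{(b)}_{n+b}$.

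Started at a level $j\ge0$, the free walk and the departure chain have the same law up to their first visit to $\mathcal B$, time zero included. Indeed, their blocks agree at levels at least $b$, and neither can jump over $\mathcal B$. Let $\mathbf H_{ji}$, $0\le i<b$, be the blocks of their common entrance distribution. The strong Markov property gives
\[
\Gam_{n-j}=\sum_{i=0}^{b-1}\mathbf H_{ji}\Gam_{n-i},\qquad 0\le n<b .
\]
Since $\widehat\bQ_{ki}=\sum_j\bQ_{kj}\mathbf H_{ji}$, substitution in \eqref{e:KQ} proves \eqref{e:factor}.

Finally, let $\mathbf U$ be the substochastic matrix of returns of the free walk to $\mathcal B$. Then $\Gam=\sum_{k\ge0}\mathbf U^k$. This sum is finite, so its inverse is $\bI-\mathbf U$.
\end{proof}

\begin{theorem}\label{t:unknown}
Let $\rho<1$. The matrix $\bK$ has rank $mb-\nu$, with $\nu$ given by \eqref{e:nu}. The boundary parts of the stationary distributions are exactly the nonnegative solutions of
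\begin{equation}\label{e:system}
\sum_{i=0}^{b-1}\bpsi(i)\bK_{in}=\mathbf 0,\qquad 0\le n<b,
\end{equation}
that satisfy \eqref{e:norm}. The stationary distribution is unique if and only if $|\mathcal X|\ge d-1$. In that case \eqref{e:system} and \eqref{e:norm} have exactly one solution, even without the sign restriction.
\end{theorem}

\begin{proof}
By Lemma \ref{l:green}, the left null space of $\bK$ is the space of invariant row vectors of $\widehat\bQ$. By Lemma \ref{l:return}, $\widehat\bQ$ is stochastic, and its recurrent classes are the traces on $\mathcal B$ of those of the departure chain. By Lemma \ref{l:classes} there are $\nu$ of them, so the null space has dimension $\nu$.

Each recurrent class of the departure chain carries one stationary distribution, and all stationary distributions are mixtures of these. The $\nu$ restrictions to $\mathcal B$ are nonzero, invariant for $\widehat\bQ$, and disjointly supported. They thus form a basis of the null space, in which a nonnegative vector has nonnegative coefficients. Each basis vector satisfies \eqref{e:norm} by Lemma \ref{l:vgf}. A linear combination therefore satisfies \eqref{e:norm} exactly when its coefficients sum to one. All the assertions follow.
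\end{proof}

Since $|\mathcal X|\ge\min(d,b-a)$, uniqueness holds whenever $d\le b-a+1$. In particular it holds for aperiodic counts.

\subsection{Extraction of the probability vectors}

The columns of \eqref{e:K} with $n<b$ determined the boundary vectors. The other columns give the rest of the distribution, so no VGF has to be inverted.

\begin{theorem}\label{t:extract}
Let $\rho<1$. Every stationary distribution satisfies
\begin{equation}\label{e:main}
\bpsi(n)=\sum_{i=0}^{b-1}\bpsi(i)\bK_{in},\qquad n\ge b .
\end{equation}
The joint distribution at departure epochs is, for $n\ge0$,
\begin{equation}\label{e:joint}
\bpi^+(n,r)=\bv(r)\bA^{(r)}_n\quad(a\le r<b),\qquad
\bpi^+(n,b)=\bpsi(n)-\sum_{r=a}^{b-1}\bv(r)\bA^{(r)}_n .
\end{equation}
\end{theorem}

\begin{proof}
Multiply the stationary equation for level $j$ on the right by $\Gam_{n-j}$, and sum over $j$. All sums are finite because $\Gam_n$ is bounded. The first identity in \eqref{e:KQ} gives $\sum_{i\ge0}\bpsi(i)\bK_{in}=\mathbf 0$. For $n\ge b$, the terms with $i\ge b$ add up to $-\bpsi(n)$, by the second identity. This is \eqref{e:main}. Formula \eqref{e:joint} follows from \eqref{e:vgf} and $\sum_r\bpi^+(n,r)=\bpsi(n)$.
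\end{proof}

\begin{remark}
Repeated eigenvalues and repeated roots need no separate treatment here. They occur naturally. For a superposition of two independent copies of a source with at least two phases, $\bD(z)$ is the Kronecker sum of a matrix with itself, and it has a repeated eigenvalue for every $z$.
\end{remark}

\section{Queue length and server content distribution at arbitrary epoch}\label{s:arb}

Start the system in a recurrent class, and let $\bpsi$ be the stationary distribution of that class. When $\nu=1$, any initial state may be used. Let $\mathbf p(n,0)$ be the vector of long-run fractions of time with $n$ customers waiting and the server idle. Let $\bpi(n,r)$ be the corresponding vector with $r$ customers in service.

\begin{theorem}\label{t:arb}
Let $\rho<1$ and $E^*=\sum_{k<a}\bg(k)\be+\sum_{r=a}^b\phi_rs_r$. Then $\mathbf p(n,0)=\bg(n)/E^*$ for $0\le n<a$, and for $n\ge0$,
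\begin{equation}\label{e:arb}
\bpi(n,r)=\frac{\bv(r)\bB^{(r)}_n}{E^*}\quad(a\le r<b),\qquad
\bpi(n,b)=\frac1{E^*}\sum_{k=0}^n\bv(b+k)\bB^{(b)}_{n-k}.
\end{equation}
The joint density $\bpi(n,r,u)$ with remaining service time $u$ is obtained by replacing each $\bB^{(r)}_j$ in \eqref{e:arb} by $\int_{(u,\infty)}\bP(j,t-u)\,dS_r(t)$.
\end{theorem}

\begin{proof}
Returns of the departure chain to a fixed recurrent state are regeneration epochs. By the renewal reward theorem, each long-run fraction equals the stationary mean time spent in the given state between two departures, divided by the mean time between departures. The latter is $E^*$, and the idle contributions are $\bg(n)$.

A partial batch of size $r$ starts with probability vector $\bv(r)$ and leaves the queue empty. A full batch starts and leaves $k$ waiting with vector $\bv(b+k)$. During a service of length $t$, the remaining time equals $u<t$ at elapsed time $t-u$, and the arrivals so far have matrix $\bP(j,t-u)$. Averaging over $t$ gives the density. Integrating over $u$ gives \eqref{e:arb}.
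\end{proof}

\section{Time-dependent queue length and server content distribution}\label{s:time}

Here $\rho$ is unrestricted. Suppose a departure at time zero leaves $i_0$ customers, with phase distribution $\bx_0$. Fix $s>0$. In this section, all the matrices $\bA^{(r)}_n,\bB^{(r)}_n,\bY_n,\bC_{i\ell},\bQ_{in},\Gam_n,\Gam_n^{(r)},\bK_{in}$ are formed with $e^{-st}\bP(n,t)$ in place of $\bP(n,t)$.

\begin{theorem}\label{t:time}
For every $\rho$ and every $s>0$, the matrix $\bK$ is nonsingular. Define
\begin{align*}
(\bx(0),\dots,\bx(b-1))&=-\bx_0\,(\Gam_{-i_0},\dots,\Gam_{b-1-i_0})\,\bK^{-1},\\
\bx(n)&=\bx_0\Gam_{n-i_0}+\sum_{i=0}^{b-1}\bx(i)\bK_{in},\qquad n\ge b .
\end{align*}
The Laplace transforms in $t$ of the joint probabilities of queue length, server content and phase at time $t$ are given by \eqref{e:gv} and Theorem \ref{t:arb}, with $\bx$ in place of $\bpsi$ and $1$ in place of $E^*$.
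\end{theorem}

\begin{proof}
The new matrices describe the system killed at an independent exponential time of rate $s$. The departure chain and the free walk survive a step with probability at most $\max_r\E e^{-sT_r}<1$. Hence $\Gam_n$ is bounded without any drift condition, and the proofs of \eqref{e:KQ}, \eqref{e:factor} and the invertibility of $\Gam$ remain valid. All row sums of $\widehat\bQ$ are now less than one, so $\bK$ is nonsingular.

Let $\bx(n)$ be the vector of mean numbers of departures before killing that leave $n$ customers, counting the one at time zero. These vectors are summable, and $\bx(j)=\delta_{ji_0}\bx_0+\sum_i\bx(i)\bQ_{ij}$. Multiplying by $\Gam_{n-j}$ and summing, as in Theorem \ref{t:extract}, gives
\[
\bx_0\Gam_{n-i_0}+\sum_{i=0}^{b-1}\bx(i)\bK_{in}=1_{\{n\ge b\}}\bx(n),\qquad n\ge0 .
\]
These are the stated formulas. The Laplace transform of a state probability is the mean time spent in that state before killing. Splitting this time at departures, as in Theorem \ref{t:arb}, completes the proof.
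\end{proof}

\section{Pre-arrival epoch and waiting time}\label{s:wait}

We return to the setting of Section \ref{s:arb}. Put
\[
\boldsymbol\varpi(n,du)=1_{\{n<a\}}\mathbf p(n,0)\,\delta_0(du)+\sum_{r=a}^b\bpi(n,r,u)\,du .
\]
Groups of size $k$ arrive with intensities $\bD_k$, which depend on the system only through the phase. Those that find $n$ customers waiting and a remaining service time in $du$ therefore have long-run rate vector $\boldsymbol\varpi(n,du)\bD_k$.

Let $W$ be the waiting time of a typical customer and $Z$ the size of the batch that serves it. Write $\bC_{i\ell}(s)$ for the discounted matrices of Section \ref{s:time}, and set $\mathbf q_r(i)=\sum_{\ell:\,\ell\wedge b=r}\bC_{i\ell}(s)\be$.

\begin{corollary}
Let $\rho<1$, $s>0$ and $a\le r\le b$. With $l(p)=\lfloor p/b\rfloor$,
\begin{align*}
\E[e^{-sW};Z=r]=\frac1\lambda\sum_{n,j\ge0}\sum_{k\ge1}\sum_{p=n}^{n+k-1}\iint & e^{-s(u+t)}\,\boldsymbol\varpi(n,du)\,\bD_k\,\bP(j,u+t)\\
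&\times\mathbf q_r\big(n+k+j-b\,l(p)\big)\,dS_b^{*l(p)}(t).
\end{align*}
The sojourn time has transform $\sum_r\E[e^{-sW};Z=r]\,\E e^{-sT_r}$.
\end{corollary}

\begin{proof}
The members of an arriving group have $p=n,\dots,n+k-1$ waiting customers ahead of them. Such a member waits for the remaining time $u$, and then for $l(p)$ consecutive full services of total length $t$. If $j$ customers arrive meanwhile, the server is then free and the queue length is $n+k+j-b\,l(p)$. Fewer than $b$ customers precede the member, so it joins the next batch. The vector $\mathbf q_r$ accounts for any further idle time and for the size of that batch. Division by $\lambda$ turns rates into customer averages. Given $Z$, the customer's own service time is independent of $W$.
\end{proof}

\section{Queue length and server content distribution for long queues}\label{s:tail}

In \cite{pg} the probabilities for large $n$ are finite combinations of terms $n^j\gamma^{-n}$. General service times need not lead to that form. We now find what replaces it when a long queue is caused by one long service. Throughout this section $d_0=1$.

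For $x>0$ with $\bD(x)$ finite, let $\kappa(x)$ be the eigenvalue of $\bD(x)$ with largest real part. Fix $\gamma\ge1$ such that $\bD(x)$ is finite for some $x>\gamma$, and put $\theta=\kappa(\gamma)\ge0$. Let $\bet$ and $\bxi$ be the positive left and right eigenvectors of $\bD(\gamma)$, with $\bet\be=\bet\bxi=1$. Heavy-tailed service corresponds to $\gamma=1$, for which $\theta=0$, $\bet=\opi$ and $\bxi=\be$. Define
\[
\oS=\sum_{r=a}^b\oS_r,\qquad \chi(t)=e^{\theta t}\oS(t),\qquad
\beta(n)=\int_0^\infty\bet\bP(n,t)\bxi\;\oS(t)\,dt .
\]
Let $\rho_1=\rho$, and $\rho_\gamma=(\E e^{\theta T_b}-1)/(\gamma^b-1)$ for $\gamma>1$. Our conditions are:
\begin{itemize}
\item[(H1)] $\chi>0$ and, as $t\to\infty$, $\chi(t+u)/\chi(t)\to1$ for each $u$ and $\oS_r(t)/\oS(t)\to c_r$ for each $r$.
\item[(H2)] $\rho_\gamma<1$.
\item[(H3)] Either (a) $\chi$ is integrable and $\int_0^t\chi(u)\chi(t-u)\,du\sim2\chi(t)\int_0^\infty\chi(u)\,du$, or (b) $\E e^{\theta'T_b}<\infty$ for some $\theta'>\theta$.
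\end{itemize}
For $\theta=0$, (H3)(a) says that the equal mixture of the $S_r$ belongs to Kl\"uppelberg's class $\mathcal S^*$ \cite{klu}. This class is closed under tail equivalence. It contains the lognormal laws, the Pareto laws with finite mean, and the Weibull laws of shape below one. Under (H3)(b) we have $c_b=0$, so the longest services are those of partial batches.

Put
\[
\omega_r=c_r\bv(r)\bxi\quad(a\le r<b),\qquad \omega_b=c_b\bV(\gamma)\bxi,\qquad \omega=\sum_{r=a}^b\omega_r,
\]
with $\omega_b=0$ when $c_b=0$. For $\gamma=1$ this reads $\omega_r=c_r\phi_r$ for every $r$.

\begin{theorem}\label{t:tail}
Let $\rho<1$ and $d_0=1$, let $\bD(x)$ be finite for some $x>\gamma$, and assume (H1)--(H3). Then $0<\omega<\infty$, and for $a\le r\le b$,
\begin{equation}\label{e:tail}
\lim_{n\to\infty}\frac{\bpi(n,r)}{\beta(n)}=\frac1{E^*}\Big(\omega_r+1_{\{r=b\}}\frac{\rho_\gamma}{1-\rho_\gamma}\,\omega\Big)\bet .
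\end{equation}
In particular,
\[
\lim_{n\to\infty}\Pr\{\text{server content}=r\mid\text{queue length}=n\}=(1-\rho_\gamma)\frac{\omega_r}{\omega}+\rho_\gamma1_{\{r=b\}} .
\]
\end{theorem}

\subsection{From service times to arrival counts}

Since $d_0=1$, the matrix $\bP(n,t)$ is positive for all large $n$ and all $t>0$. Thus $|e^{\bD(z)t}|<e^{\bD t}$ entrywise when $|z|\le1$ and $z\ne1$. Writing $\operatorname{sp}$ for the spectral radius, we conclude that
\begin{equation}\label{e:aper}
\det\bD(z)\ne0\quad\text{and}\quad\operatorname{sp}\bA^{(b)}(z)<1\qquad(|z|\le1,\ z\ne1).
\end{equation}
The zero of $\det\bD(z)$ at $z=1$ is simple, because $0$ is a simple eigenvalue of $\bD$ and $\kappa'(1)=\lambda>0$.

For a positive sequence $w$ we shall use the two properties
\begin{gather}
w(n+1)/w(n)\to1,\label{e:ratio}\\
\sum_nw(n)<\infty,\qquad\lim_{l\to\infty}\limsup_{n\to\infty}\sum_{k=l}^{n-l}\frac{w(k)w(n-k)}{w(n)}=0.\label{e:sub}
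\end{gather}
Neither depends on finitely many terms, so we may replace finitely many zero terms by ones. Property \eqref{e:ratio} implies $w(n\pm k)\le C_\epsilon e^{\epsilon k}w(n)$ for every $\epsilon>0$. This bound justifies each use of dominated convergence below.

\begin{lemma}\label{l:transfer}
Let $d_0=1$ and let $\bD(x)$ be finite for some $x>1$. Let $\chi>0$ be measurable and locally bounded on $[0,\infty)$, with $\chi(t+u)/\chi(t)\to1$ for each $u$. Write
\[
\mathcal Pf(n)=\int_0^\infty\bP(n,t)f(t)\,dt,\qquad w(n)=\opi\,\mathcal P\chi(n)\,\be .
\]
Then $w$ satisfies \eqref{e:ratio}. If $f$ is measurable and locally bounded and $f(t)/\chi(t)\to c$, then $\mathcal Pf(n)/w(n)\to c\,\be\opi$. If $\chi$ satisfies (H3)(a), then $w$ satisfies \eqref{e:sub}.
\end{lemma}

\begin{proof}
Put $\chi_1(t)=\int_t^{t+1}\chi(u)\,du$. By the uniform convergence theorem \cite[Theorem 1.2.1]{bgt}, we have $\chi_1\sim\chi$ and $\chi(t)=e^{o(t)}$. Also $\chi_1'(t)=\chi(t+1)-\chi(t)=o(\chi(t))$. Let $\bG(n)=\mathcal P\chi_1(n)$ and $w_1(n)=\opi\bG(n)\be$.

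By \eqref{e:aper} and the simplicity of the zero at $1$, the function $(1-z)\bD(z)^{-1}$ is analytic in a disk of radius greater than one. Choose $q_0<1$ such that its coefficients, the matrices $\bD_n$, and $\sup_{t\le t_0}\bP(n,t)$ for each $t_0$, are all $O(q_0^n)$. If $f=o(\chi)$ is locally bounded, splitting the integral at a large $t_0$ gives
\begin{equation}\label{e:small}
\|\mathcal Pf(n)\|\le\delta w_1(n)+C_\delta q_0^n\qquad\text{for every }\delta>0 .
\end{equation}
Let $\widehat\bG(z)=\sum_n\bG(n)z^n$. For $|z|<1$, integration by parts gives
\begin{equation}\label{e:parts}
\widehat\bG(z)\bD(z)=\bD(z)\widehat\bG(z)=-\chi_1(0)\bI-\sum_n\mathcal P\chi_1'(n)z^n .
\end{equation}
Fix $q\in(q_0,1)$ and put $y(n)=\sum_{k=0}^nq^kw_1(n-k)$, so that $y(n)\ge q^nw_1(0)>0$. Multiply \eqref{e:parts} by $(1-z)\bD(z)^{-1}$ and use \eqref{e:small}. This yields
\begin{equation}\label{e:diff}
\bG(n)-\bG(n-1)=o(y(n)).
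\end{equation}

We claim that $y(n)=O(w_1(n))$. Put $\mu_n=w_1(n)/y(n)$. Since $y(n)=w_1(n)+qy(n-1)$, relation \eqref{e:diff} gives $\mu_n-\mu_{n-1}(1-\mu_n)/q\to0$. Equivalently,
\[
\mu_n=\frac{\mu_{n-1}}{q+\mu_{n-1}}+o(1).
\]
The map $\mu\mapsto\mu/(q+\mu)$ is increasing, and its value at $\mu_*=(1-q)/2$ exceeds $\mu_*$. Hence either $\mu_n\ge\mu_*$ for all large $n$, or $\mu_n<\mu_*$ for all large $n$. In the second case $y(n)\le\frac{2q}{1+q}y(n-1)$ eventually, so $\sum_nw_1(n)x^n<\infty$ for some $x>1$. But Jensen's inequality, applied to the stationary BMAP, gives
\[
\sum_nw_1(n)x^n=\int_0^\infty\E[x^{N(t)}]\chi_1(t)\,dt\ge\int_0^\infty x^{\lambda t}\chi_1(t)\,dt=\infty .
\]
This contradiction proves the claim.

Thus $\bG(n)-\bG(n-1)=o(w_1(n))$. It follows that $w_1$ satisfies \eqref{e:ratio} and that $q_0^n=o(w_1(n))$. Comparing coefficients in \eqref{e:parts} and using dominated convergence, we find that $\bG(n)\bD$ and $\bD\bG(n)$ are $o(w_1(n))$. Every limit point $\mathbf X$ of the bounded sequence $\bG(n)/w_1(n)$ therefore satisfies $\mathbf X\bD=\bD\mathbf X=\mathbf 0$ and $\opi\mathbf X\be=1$. This forces $\mathbf X=\be\opi$. Applying \eqref{e:small} to $\chi-\chi_1$ and to $f-c\chi_1$ proves the first two assertions.

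Under (H3)(a) we have $\sum_kw(k)=\int\chi<\infty$. The semigroup property gives $\mathcal P(\chi*\chi)=\mathcal P\chi*\mathcal P\chi$. The second assertion, with $f=\chi*\chi$, now shows that
\[
\frac1{w(n)}\sum_{k=0}^n\opi\,\mathcal P\chi(k)\,\mathcal P\chi(n-k)\,\be\longrightarrow2\sum_{k\ge0}w(k).
\]
The terms with $k<l$ or $k>n-l$ contribute $2\sum_{k<l}w(k)$ to the limit. For large $l$, each other summand is at least $w(k)w(n-k)/4$. This proves \eqref{e:sub}.
\end{proof}

\subsection{Division of generating functions}

Fix a positive sequence $w$ satisfying \eqref{e:ratio}. For a power series $x(z)=\sum_nx_nz^n$, write $Lx=\lim_nx_n/w(n)$ when this limit exists and is finite. Suppose that \eqref{e:sub} holds and that $Lx$ and $Ly$ exist. Splitting the convolution into the ranges $k<l$, $l\le k\le n-l$ and $k>n-l$ gives
\begin{equation}\label{e:product}
L(xy)=(Lx)\,y(1)+x(1)\,Ly .
\end{equation}
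If $y$ has radius of convergence greater than one, then $L(xy)=(Lx)y(1)$ by dominated convergence, and \eqref{e:sub} is not needed. Both rules hold for matrix coefficients.

\begin{lemma}\label{l:divide}
Let $\bx(z)\mathbf M(z)=\mathbf r(z)$, where the row vectors $\bx,\mathbf r$ and the square matrix $\mathbf M$ are analytic in $|z|<1$. Suppose that $L\mathbf M$ and $L\mathbf r$ exist, and that either (a) \eqref{e:sub} holds, or (b) $\mathbf M$ has radius of convergence greater than one. If $\det\mathbf M(z)\ne0$ on $|z|=1$, then $L\bx$ exists. In case (a) the coefficients of $\bx$ are absolutely summable and
\[
(L\bx)\mathbf M(1)=L\mathbf r-\bx(1)L\mathbf M .
\]
In case (b), $(L\bx)\mathbf M(1)=L\mathbf r$.
\end{lemma}

\begin{proof}
By the product rules, it suffices to prove that $L\bx$ exists. Multiplication by the adjugate of $\mathbf M$ reduces this to a scalar equation $xf=r$, with $f=\det\mathbf M$.

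The function $f$ has finitely many zeros in the open unit disk, and each such zero $z_0$ is a zero of $r$. The coefficients of $r(z)/(z-z_0)$ are $\sum_{j\ge0}z_0^jr_{n+1+j}$. Hence $L$ exists for this quotient, and likewise for $f(z)/(z-z_0)$. After finitely many divisions we may assume that $f$ has no zero in the closed disk. In case (b), $1/f$ then has radius of convergence greater than one, and the proof is complete.

In case (a), Wiener's lemma shows that $1/f$, and hence $x$, has absolutely summable coefficients. Choose a polynomial $p$ such that $\varepsilon=1-pf$ satisfies $\sum_k|\varepsilon_k|\le1/4$. Then $x=pr+\varepsilon x$, and $L\varepsilon$ exists. Let $M_n=\max_{k\le n}|x_k|/w(k)$, and split $\sum_k\varepsilon_kx_{n-k}$ into the three ranges above. For a large fixed $l$ and all large $n$, the first two parts together are at most $M_nw(n)/2$ in modulus. The third is $O(w(n))$. Thus $|x_n|/w(n)\le M_n/2+C$ for large $n$, so $M_n$ is bounded.

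Define $c$ by $c=L(pr)+c\,\varepsilon(1)+x(1)L\varepsilon$. The same splitting, with $n\to\infty$ and then $l\to\infty$, gives
\[
\limsup_n|x_n/w(n)-c|\le\tfrac14\limsup_n|x_n/w(n)-c| .
\]
Both sides are finite, so $Lx=c$.
\end{proof}

\subsection{Proof of Theorem \ref{t:tail}}

Let $\boldsymbol\Xi=\operatorname{diag}(\bxi)$. The matrix function $\boldsymbol\Xi^{-1}\bD(\gamma z)\boldsymbol\Xi-\theta\bI$ defines another irreducible BMAP with aperiodic counts. Its stationary vector is $\bet\boldsymbol\Xi$, and its counting matrices are $\gamma^ne^{-\theta t}\boldsymbol\Xi^{-1}\bP(n,t)\boldsymbol\Xi$. Apply Lemma \ref{l:transfer} to this BMAP, with $f(t)=e^{\theta t}\oS_r(t)$. We find that $w(n)=\gamma^n\beta(n)$ satisfies \eqref{e:ratio}, that it satisfies \eqref{e:sub} under (H3)(a), and that
\begin{equation}\label{e:B}
\bB^{(r)}_n/\beta(n)\longrightarrow c_r\bxi\bet .
\end{equation}
From now on $L$ is applied after substituting $\gamma z$ for $z$. It is thus the limit of the $n$th coefficient divided by $\beta(n)$. Under (H3)(b), $\bB^{(b)}(z)$ converges beyond $\gamma$, by continuity of $\kappa$. We next choose a matrix $\Lam(z)$ for which Lemma \ref{l:divide} applies to $\bV\,\bF\Lam=\bR\Lam$.

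\medskip\noindent\textbf{Case 1: $\gamma>1$.} Take $\Lam=\bI$, $\theta^\circ=\theta$ and $b^\circ=\gamma^b-1$. The function
\[
s\longmapsto\log\operatorname{sp}\bA^{(b)}(e^s)-bs=\log\E e^{\kappa(e^s)T_b}-bs
\]
is convex, by Kingman's theorem that a matrix with log-convex entries has a log-convex spectral radius \cite{kin}. It vanishes at $0$, and it is negative at $\log\gamma$ by (H2). Hence $\bF(z)$ is nonsingular for $1<|z|\le\gamma$. The function $\bR\bF^{-1}$ continues $\bV$ meromorphically to $|z|<\gamma$. It has no pole in $|z|\le1$, because $\bV$ is bounded there. So $\bV$ is analytic in $|z|<\gamma$.

\medskip\noindent\textbf{Case 2: $\gamma=1$.} Take $\Lam(z)=\bI-\be\opi+(z-1)^{-1}\be\opi$, $\theta^\circ=\lambda$ and $b^\circ=b$. Each $(z^r-1)\Lam(z)$ is a polynomial. The product
\[
\bD(z)\Lam(z)=\bD(z)(\bI-\be\opi)+\oD(z)\be\opi
\]
is analytic beyond the unit circle. By \eqref{e:aper}, $\bF\Lam$ is nonsingular for $|z|=1$, $z\ne1$. At $z=1$ it equals $\bI-\bA^{(b)}(1)+\mathbf k\opi$, where $\mathbf k=b\be-\bB^{(b)}(1)\oD(1)\be$ and $\opi\mathbf k=b(1-\rho)>0$. Let $\mathbf y$ be a left null vector of this matrix. Multiplying by $\be$ gives $\mathbf y\mathbf k=0$. Then $\mathbf y$ is invariant for the positive stochastic matrix $\bA^{(b)}(1)$, so it is a multiple of $\opi$, and $\mathbf y\mathbf k=0$ forces $\mathbf y=\mathbf 0$. Thus $\bF\Lam$ is nonsingular at $z=1$ as well.

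\medskip
In both cases,
\[
\bet(\bD\Lam)(\gamma)=\theta^\circ\bet,\qquad
\theta^\circ\bet\bB^{(b)}(\gamma)=b^\circ\rho_\gamma\bet,\qquad
\bet(\bF\Lam)(\gamma)=b^\circ(1-\rho_\gamma)\bet .
\]
By \eqref{e:B} and the expressions in Lemma \ref{l:vgf},
\[
L(\bF\Lam)=-c_b\theta^\circ\bxi\bet,\qquad L(\bR\Lam)=\theta^\circ\sum_{r=a}^{b-1}\omega_r\bet .
\]
Lemma \ref{l:divide} shows that $\omega_b$ is finite and that $(L\bV)(\bF\Lam)(\gamma)=\theta^\circ\omega\bet$. Therefore
\[
L\bV=\frac{\theta^\circ\omega}{b^\circ(1-\rho_\gamma)}\,\bet,\qquad
L(\bV\bB^{(b)})=\Big(\frac{\rho_\gamma}{1-\rho_\gamma}\,\omega+\omega_b\Big)\bet ,
\]
where the second formula comes from the product rules. With \eqref{e:arb} and \eqref{e:B}, this proves \eqref{e:tail}.

By Lemma \ref{l:classes}, $\bpsi(r)$ is positive for $r<b$. Every large level is accessible in one step, so $\bV$ is not zero. Since $\sum_rc_r=1$, we get $\omega>0$. The conditional limit follows by summing \eqref{e:tail} over $r$ and over the phases. \qed

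\subsection{Weibull service times}

Let $\zeta$ be the inverse, near zero, of the function $s\mapsto\kappa(e^s)$. Thus $\zeta(0)=0$ and $\zeta'(0)=1/\lambda$.

\begin{corollary}\label{c:weibull}
Let $\rho<1$ and $d_0=1$, and let $\bD(x)$ be finite for some $x>1$. Suppose that $\oS(t)\sim C_0\exp(-t^\alpha)$, with $C_0>0$ and $0<\alpha<1$, and that each ratio $\oS_r/\oS$ converges. For large $n$ there are $\theta_n>0$, tending to zero, and $t_n$ with
\[
\theta_n=\alpha t_n^{\alpha-1},\qquad t_n=n\zeta'(\theta_n).
\]
Formula \eqref{e:tail} holds with $\gamma=1$, and
\begin{equation}\label{e:weibull}
\beta(n)\sim\frac{C_0}{\lambda}\exp\{-n\zeta(\theta_n)-(1-\alpha)t_n^\alpha\}.
\end{equation}
\end{corollary}

\begin{proof}
Conditions (H1), (H2) and (H3)(a) hold with $\gamma=1$. The numbers $\theta_n$ exist by the intermediate value theorem, and $t_n\sim n/\lambda$.

For the stationary BMAP let $\tau_n=\inf\{t:N(t)>n\}$. Its density is $\sum_{k\le n}\opi\bP(k,t)\oD_{n-k}\be$. Lemma \ref{l:transfer} and dominated convergence give
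\[
\E\exp(-\tau_n^\alpha)\sim\lambda\beta(n)/C_0 .
\]
For small real $\vartheta$ and small $|z|$, the same density gives
\[
\sum_nz^n\,\E e^{-\vartheta\tau_n}=\opi\,[\vartheta\bI-\bD(z)]^{-1}\oD(z)\be .
\]
By \eqref{e:aper} and Rouch\'e's theorem, there is a fixed disk of radius greater than one in which, for all small $\vartheta$, the only zero of $\det[\vartheta\bI-\bD(z)]$ is the simple zero $e^{\zeta(\vartheta)}$. The residue theorem gives
\begin{equation}\label{e:quasi}
\E e^{-\vartheta\tau_n}=(c(\vartheta)+o(1))\,e^{-n\zeta(\vartheta)},
\end{equation}
uniformly for small $\vartheta$, with $c$ continuous. Taking $\vartheta=0$ shows that $c(0)=1$.

Let $\E_n$ denote expectation after tilting the law of $\tau_n$ by $e^{-\theta_n\tau_n}$. Then
\[
\E\exp(-\tau_n^\alpha)=\E e^{-\theta_n\tau_n}\cdot e^{-(1-\alpha)t_n^\alpha}\cdot\E_ne^{U_n},\qquad
U_n=t_n^\alpha+\theta_n(\tau_n-t_n)-\tau_n^\alpha .
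\]
By \eqref{e:quasi}, $\E_ne^{y(\tau_n-t_n)}\le Ce^{Cny^2}$ for all $y$ in a fixed neighbourhood of zero. By Chernoff's bound, the variable $\Delta_n=\min\{(\tau_n-t_n)^2/n,\,|\tau_n-t_n|\}$ then has an exponentially bounded tail under the tilted law, uniformly in large $n$. For $x\ge0$ we have
\[
0\le1+\alpha(x-1)-x^\alpha\le C\min\{(x-1)^2,|x-1|\}.
\]
Taking $x=\tau_n/t_n$ gives $0\le U_n\le Cn^{\alpha-1}\Delta_n$. Hence $\E_ne^{U_n}\to1$, and \eqref{e:quasi} at $\vartheta=\theta_n$ proves \eqref{e:weibull}.
\end{proof}

\section{Examples}

\textbf{Example 1 (an arbitrary law for partial batches).} Take single Poisson arrivals with $\lambda=3$, and let $a=1$, $b=2$. Let $T_2$ be exponential with rate $4$, so that $\rho=3/8$. Let $T_1$ have any law with finite mean, and put $q=\E e^{-5T_1}$. On $1<|z|<2$,
\[
\sum_n\Gamma_nz^n=\frac{z^2(z-7/3)}{(z-1)(z-2)(z+2/3)} .
\]
This gives $\Gamma_n=\frac45+\frac9{20}(-\frac32)^n$ for $n\le1$. Hence $K_{in}=\frac9{20}(-\frac32)^n\big[q-(-\frac23)^i\big]$ for $i,n\in\{0,1\}$, a matrix of rank one. Equations \eqref{e:system} and \eqref{e:norm} yield
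\[
\psi^+(0)=\frac{5(2+3q)}{13+12q+60s_1},\qquad \psi^+(1)=\frac{15(1-q)}{13+12q+60s_1}.
\]
If $T_1$ has the law of $T_2$, these values are $1/2$ and $1/4$, in agreement with the classical geometric solution.

\medskip\noindent\textbf{Example 2 (deterministic service).} If $T_r=s_r$ for every $r$, then for any BMAP with $\rho<1$,
\[
\Gam_n=\sum_{k\ge0}\bP(n+kb,\,ks_b),\qquad \Gam^{(r)}_n=\sum_{k\ge0}\bP(n+kb,\,s_r+ks_b).
\]
Theorems \ref{t:unknown}--\ref{t:arb} thus solve exactly the case that \cite{pg} treats by Pad\'e approximation.

\medskip\noindent\textbf{Example 3 (non-uniqueness).} Let groups of exactly three arrive in a Poisson stream, and take $a=5$, $b=6$. Then $d=3$ and $\mathcal X=\{1\}$, so $\nu=2$. A queue length congruent to $0$ or $1$ modulo $3$ keeps its residue forever. For every $\rho<1$ the stationary equations therefore fail to determine the boundary probabilities.

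\medskip\noindent\textbf{Example 4 (Weibull shape $1/2$).} In Corollary \ref{c:weibull} let $\sigma^2=\kappa'(1)+\kappa''(1)$, the asymptotic variance rate of $N(t)$. Then $\zeta(\vartheta)=\vartheta/\lambda-\sigma^2\vartheta^2/(2\lambda^3)+O(\vartheta^3)$. For $\alpha=1/2$, formula \eqref{e:weibull} becomes
\[
\beta(n)\sim\lambda^{-1}\,\oS(n/\lambda)\,\exp\{\sigma^2/(8\lambda^2)\}.
\]
The last factor is absent for $\alpha<1/2$. From shape $1/2$ onwards, the variability of the arrivals affects $\beta(n)$ to first order.

\section{Conclusion}

For $\rho<1$, an irreducible phase process and finite means, the joint distribution of queue and server content in the $BMAP/G_n^{(a,b)}/1$ queue is determined by the explicit matrices \eqref{e:K} and one normalizing equation. The first $b$ block columns give the boundary vectors and decide uniqueness, and the remaining columns give all other levels. Their discounted version gives the time-dependent distribution at every traffic intensity. The formulas are exact, but we make no claim about numerical speed, since the series \eqref{e:Gamma} may converge slowly for heavy tails or for $\rho$ near one. Under the additional hypotheses of Theorem \ref{t:tail}, one scalar integral describes all joint probabilities for long queues. That theorem does not cover periodic counts, heavy-tailed arrival groups, or the regime in which a characteristic root determines the decay.

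\end{document}
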